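# A COVERING PROOF OF AN EXISTENCE THEOREM FOR THE NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

(*January* 2027)

Parida and Roy (1982) proved that $z \geqslant 0$, $F(z) \geqslant 0$, $\langle z, F(z)\rangle = 0$ is solvable when $F$ is continuous on the nonnegative orthant and $F - F(0)$ satisfies either of two growth inequalities along rays. We give a short proof under the same hypotheses. The inequalities that define a solution cut out $n+1$ closed subsets of a simplex, and these form a Knaster–Kuratowski–Mazurkiewicz covering. The other two theorems of Parida and Roy, in which $F - F(0)$ is homogeneous and satisfies a regularity condition, are derived from the same covering.

## 1. INTRODUCTION

For a continuous map $F : R^n_+ \to R^n$, the nonlinear complementarity problem asks for a vector $z$ with

$$z \geqslant 0,\quad F(z) \geqslant 0,\quad \langle z, F(z)\rangle = 0. \qquad \ldots(1)$$

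The main theorem of Parida and Roy (1982), Theorem 1 below, gives a growth condition under which (1) is solvable. It includes the existence results of Karamardian (1972) for strongly copositive maps and of Moré (1974) for uniform P-functions. The original proof solves a variational inequality on each member of a family of simplices, obtains multipliers by linear programming duality, and passes to the limit along a subsequence of normalized solutions.

Other known methods give shorter routes. One can follow Moré (1974) and apply the theorem of Hartman and Stampacchia (1966) on one truncation of the orthant. One can also rule out an exceptional sequence or family (Smith 1984; Isac, Bulavski and Kalashnikov 1997). The most economical version known to us applies Brouwer's theorem to the projection of $x - F(x)$ onto a large cube. Each of these arguments first solves an auxiliary problem, then converts its solution into sign conditions according to which constraints are active, and finally excludes the spurious solutions.

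The proof below needs neither the auxiliary problem nor the conversion. We write the solution set of (1) within one simplex as an intersection of $n+1$ closed sets, and the lemma of Knaster, Kuratowski and Mazurkiewicz (1929) applies to these sets as they stand. The only calculation is a one-line estimate.

Several ingredients are old. Boundary conditions like that of Lemma 2 go back to Karamardian (1972) and Moré (1974). Gale (1955) used the covering lemma to prove the existence of market equilibria. Our sets $C_1, \ldots, C_n$ are familiar from that subject, where Walras' law supplies the covering property. For problem (1) itself, the closest works in method are those of Fisher and Gould (1974) and Freidenfelds (1974), who build algorithms from labelled triangulations and closed coverings. What we add is the observation that the complementarity condition can itself serve as the set attached to the origin, after which the covering property is immediate. We know of no earlier statement of this argument, although it may be implicit in those algorithms.

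## 2. NOTATIONS AND PRELIMINARIES

We write $R^n_+$ for the nonnegative orthant, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $e$ for $(1, \ldots, 1)$. Vector inequalities are read componentwise. Throughout, $G(x) = F(x) - F(0)$, and $d$ is a fixed vector with positive components.

For $r > 0$, put

$$S_r = \{x \geqslant 0 : \langle x, d\rangle \leqslant r\}, \qquad U = \{u \geqslant 0 : \langle u, d\rangle = 1\}.$$

Then $S_r$ is a simplex, and $rU$ is its face opposite the origin. The barycentric coordinates of $x \in S_r$ are

$$b_0(x) = 1 - \langle x, d\rangle / r, \qquad b_k(x) = d_k x_k / r \quad (1 \leqslant k \leqslant n).$$

Our one tool is the following classical lemma.

*Lemma 1* (Knaster, Kuratowski and Mazurkiewicz 1929) — Let $C_0, \ldots, C_n$ be closed subsets of an $n$-simplex with barycentric coordinates $b_0, \ldots, b_n$. If every point $x$ of the simplex lies in some $C_k$ with $b_k(x) > 0$, then $C_0, \ldots, C_n$ have a common point.

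This lemma comes directly from Sperner's lemma, one step before Brouwer's theorem. For a reader who prefers to start from Brouwer's theorem, we recall the standard deduction. Each $C_k$ contains the $k$th vertex $v^k$, so $\delta_k(x) = \operatorname{dist}(x, C_k)$ is finite and continuous. If there were no common point, the map $x \mapsto \sum_k \delta_k(x) v^k / \sum_k \delta_k(x)$ would have a fixed point $x$. There $b_k(x) > 0$ would imply $x \notin C_k$, contrary to the hypothesis.

## 3. MAIN RESULTS

*Lemma 2* — Let $F : S_r \to R^n$ be continuous. Suppose that for each $x \in rU$ there is an index $k$ with $x_k F_k(x) > 0$. Then (1) has a solution $z$ with $\langle z, d\rangle < r$.

PROOF: Consider the closed sets

$$C_0 = \{x \in S_r : x_k F_k(x) \leqslant 0 \text{ for all } k\}, \qquad C_k = \{x \in S_r : F_k(x) \geqslant 0\} \quad (1 \leqslant k \leqslant n).$$

Let $x \in S_r$. If $x \in C_0$, then $x \notin rU$ by hypothesis, so $b_0(x) > 0$. If $x \notin C_0$, then $x_k F_k(x) > 0$ for some $k$, so $x \in C_k$ and $b_k(x) > 0$.

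By Lemma 1 the sets have a common point $z$. It satisfies $z \geqslant 0$, $F(z) \geqslant 0$ and $z_k F_k(z) \leqslant 0$ for all $k$, which is (1). Since $z \in C_0$, we have $\langle z, d\rangle < r$. ∎

We can now prove the main theorem of Parida and Roy.

*Theorem 1* — Let $F, g : R^n_+ \to R^n$ be continuous, with

$$\langle x, g(x)\rangle > 0 \quad \text{whenever } 0 \neq x \geqslant 0. \qquad \ldots(2)$$

Let $c : R_+ \to R$ satisfy $c(\lambda) \to +\infty$ as $\lambda \to +\infty$. Suppose that, for all $x \geqslant 0$ and $\lambda > 0$, either

$$\langle x, G(\lambda x)\rangle \geqslant c(\lambda)\langle x, g(x)\rangle \qquad \ldots(3)$$

or

$$\max_k \, x_k G_k(\lambda x) \geqslant c(\lambda)\langle x, g(x)\rangle. \qquad \ldots(4)$$

Then (1) is solvable.

PROOF: Take $d = e$. By (2), $\langle u, g(u)\rangle$ has a positive minimum on the compact set $U$. We may therefore fix $r > 0$ with

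$$c(r)\langle u, g(u)\rangle > \|F(0)\| \quad \text{for all } u \in U. \qquad \ldots(5)$$

If the hypothesis of Lemma 2 failed at a point $ru$ with $u \in U$, we would have

$$u_k G_k(ru) \leqslant -u_k F_k(0) \leqslant u_k \|F(0)\| \quad \text{for all } k.$$

Since $\sum_k u_k = 1$, both the sum and the maximum of the left-hand sides would be at most $\|F(0)\|$. By (5), neither (3) nor (4) could then hold for $x = u$, $\lambda = r$. Hence Lemma 2 applies. ∎

The corollary drawn by Parida and Roy follows at once.

*Corollary 1* — Let $F : R^n_+ \to R^n$ be continuous, let $\gamma > 0$, and let the matrix $M$ satisfy $x^T M x > 0$ for $0 \neq x \geqslant 0$. If $\langle x, G(x)\rangle \geqslant \gamma\, x^T M x$ on $R^n_+$, then (1) is solvable.

PROOF: Conditions (2) and (3) hold with $g(x) = Mx$ and $c(\lambda) = \gamma\lambda$. ∎

*Remark 1*: The proof of Theorem 1 uses (3) or (4) only for $x \in U$ and for one value $\lambda = r$ satisfying (5). Which of the two holds may depend on $x$. The solution obtained satisfies $z_1 + \cdots + z_n < r$. Continuity of $F$ serves only to make $C_0, \ldots, C_n$ closed.

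*Remark 2*: Some topological input such as Lemma 1 is unavoidable, since Corollary 1 already implies Brouwer's theorem. Let $f$ map the cube $Q = [1,2]^n$ continuously into itself, and let $p$ be the nearest-point map onto $Q$. For $x \geqslant 0$ put

$$s(x) = \min\{1, x_1\}, \qquad h(x) = s(x) f(p(x)) + 2(1 - s(x))e, \qquad F(x) = x - h(x).$$

The map $h$ takes values in $Q$, agrees with $f$ on $Q$, and has $h(0) = 2e$. Hence

$$\langle x, G(x)\rangle = \|x\|^2 + \langle x, 2e - h(x)\rangle \geqslant \|x\|^2,$$

and (1) has a solution $z$. As $z \geqslant h(z) \geqslant e$, complementarity forces $F(z) = 0$. Thus $z = h(z) \in Q$, and so $z = f(z)$.

The second theorem of Parida and Roy also follows from Lemma 2, applied after a multiple of $d$ is added to $F$. Adding such a multiple is Lemke's device, which Eaves (1971) extended to nonlinear problems.

*Theorem 2* — Let $F : R^n_+ \to R^n$ be continuous, and let $G(\lambda x) = c(\lambda) G(x)$ for $x \geqslant 0$ and $\lambda > 0$, where $c(\lambda) \to +\infty$ as $\lambda \to +\infty$. Suppose that no pair $(x,t)$ satisfies

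$$\begin{aligned} &G_k(x) + t d_k = 0 \quad \text{if } x_k > 0,\\ &G_k(x) + t d_k \geqslant 0 \quad \text{if } x_k = 0,\\ &t = -\langle x, G(x)\rangle \geqslant 0, \quad 0 \neq x \geqslant 0. \end{aligned} \qquad \ldots(6)$$

Then (1) is solvable.

PROOF: For $y \in R^n$ and $u \in U$, put

$$\tau(y) = \max\{0, -y_1/d_1, \ldots, -y_n/d_n\}, \qquad \varphi(u,y) = \langle u, y + \tau(y) d\rangle.$$

Thus $\tau(y)$ is the least $t \geqslant 0$ with $y + td \geqslant 0$. The function $\varphi$ is continuous and nonnegative, and $\varphi(u, sy) = s\varphi(u,y)$ for $s > 0$.

If $\varphi(u, G(u)) = 0$, then $x = u$ and $t = \tau(G(u))$ satisfy (6), because $\langle u, d\rangle = 1$. So $\varphi(u, G(u)) > 0$ on $U$. By compactness, $\varphi(u, G(u) + q) > 0$ throughout $U$ for every sufficiently small vector $q$. We may therefore fix $r > 0$ so large that $c(r) > 0$ and

$$\varphi(u, F(ru)) = c(r)\, \varphi\big(u,\, G(u) + F(0)/c(r)\big) > 0 \quad \text{for all } u \in U.$$

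This says that the continuous map

$$H(x) = F(x) + \frac{\langle x, d\rangle}{r}\, \tau(F(x))\, d$$

satisfies $\langle x, H(x)\rangle > 0$ on $rU$. Lemma 2 gives $z \geqslant 0$ with $H(z) \geqslant 0$, $\langle z, H(z)\rangle = 0$ and $\theta = \langle z, d\rangle / r < 1$. By the minimality of $\tau$, the inequality $H(z) \geqslant 0$ implies $\tau(F(z)) \leqslant \theta\, \tau(F(z))$. Hence $\tau(F(z)) = 0$, so $H(z) = F(z)$ and $z$ solves (1). ∎

Parida and Roy state their last theorem without proof. It is a special case of Theorem 2.

*Theorem 3* — Let $F : R^n_+ \to R^n$ be continuous, with $\langle x, F(x)\rangle$ bounded below on $R^n_+$. Suppose that $G$ is positively homogeneous of degree $\beta > 0$, and that no nonzero $x \geqslant 0$ satisfies both $G(x) \geqslant 0$ and $\langle x, G(x)\rangle = 0$. Then (1) is solvable.

PROOF: For each $x \geqslant 0$, the quantity

$$\langle \lambda x, F(\lambda x)\rangle = \lambda^{1+\beta}\langle x, G(x)\rangle + \lambda\langle x, F(0)\rangle$$

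stays bounded below as $\lambda \to +\infty$, so $\langle x, G(x)\rangle \geqslant 0$. A solution of (6) would thus have $t = 0$, $G(x) \geqslant 0$ and $\langle x, G(x)\rangle = 0$ with $x \neq 0$, which is excluded. Theorem 2 now applies with $c(\lambda) = \lambda^\beta$. ∎
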